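# Conjugate quarks and the sign problem in polynomial random matrix models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider models whose fermion matrix is a fixed matrix polynomial in Wigner-type random matrices with bounded moments. We determine when the average fermion determinant has the quenched free energy. The determinant is split into simple factors, each of Hermitian, real, quaternion or complex type. A factor is called condensed if its singular values have positive density at zero. The partition function is exponentially smaller than its quenched value if a condensed complex factor is not matched by a conjugate factor, or if a condensed real factor occurs an odd number of times. In every other case the quenched free energy is recovered with a suitable source that vanishes in the thermodynamic limit. It follows that, in each such model and for any number of degenerate flavors, quenching fails at almost every complex mass in the spectrum of the limiting Dirac operator. For Gaussian entries, the average phase of the determinant is exponentially small at almost every mass in this spectrum and at no mass outside it.

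## 1. Introduction

At nonzero quark chemical potential the fermion determinant of QCD is complex. Its average can then be exponentially smaller than the average of its modulus, and the quenched approximation can give the wrong free energy. Gocksch [1] and Stephanov [2] traced the second difficulty to conjugate quarks: the quenched theory is the zero-flavor limit of a theory in which every quark is accompanied by its conjugate. Stephanov used the Dirac operator

$$
D=\begin{pmatrix}0&iW+\mu\\ iW^\dagger+\mu&0\end{pmatrix},\tag{1}
$$

where $W$ is a complex Gaussian $n\times n$ matrix.

Halasz, Jackson and Verbaarschot [3] studied this model and a one-dimensional $U(1)$ model with the determinant included. They found that the quenched and unquenched resolvents agree outside the domain of the eigenvalues and can differ drastically inside it. They connected this with the exponential smallness of the partition function, and raised the general question of when quenching is reliable.

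Later work led to a rule: the sign problem is severe when the quark mass lies inside the Dirac spectrum. The rule has been derived from chiral Lagrangians and from the solution of particular Gaussian models [4–7]. Several mechanisms are known to evade it, including conjugate flavors, $\gamma_5$-Hermiticity and Kramers degeneracy [8,9]. These are sufficient conditions for a real or positive determinant. They do not say what happens to a given model that has none of them. The quenched spectrum has recently been determined for arbitrary polynomials in random matrices [10,11], but those results concern only the modulus of the determinant.

In this paper we decide the question for every model in which the fermion matrix is a fixed matrix polynomial in Wigner-type matrices with bounded moments. This class includes all three Dyson classes and arbitrary flavor-dependent masses and chemical potentials. Our main point is that the three mechanisms above are the only exceptions. If one condensed factor of the determinant is protected by none of them, the partition function is exponentially suppressed. If all condensed factors are protected, the quenched free energy is attained with an infinitesimal source. We are not aware of an earlier necessary and sufficient condition of this kind.

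The proof does not require solving the model. The quenched resolvent selects a contour for the bosonized partition function, and on this entire contour the action is bounded by the quenched free energy. Equality can hold only at a saddle point. Whether such a saddle point exists is a problem in linear algebra, which we solve.

Section 2 contains the definitions and results, and section 3 gives elementary examples. The contour is constructed in section 4, and the saddle points are classified in section 5. The main theorem is proved in section 6. The complex mass plane is treated in section 7 and the model (1) in section 8. Section 9 contains concluding remarks.

## 2. Generalities

### 2.1 The ensemble

Let $X_1,\dots,X_r$ be Hermitian $n\times n$ matrices with $X_j^T=\epsilon_jX_j$, where the signs $\epsilon_j$ are fixed. We assume throughout that the vectors

$$
\xi_{ab}=\sqrt n\,(X_{1,ab},\dots,X_{r,ab}),\qquad a\le b,
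$$

are independent and centered, and that each of their moments is bounded uniformly in $a,b,n$. For $a<b$ we require $\langle\xi_{ab,i}\,\overline{\xi_{ab,j}}\rangle=\delta_{ij}$. Brackets denote the average without any determinant. By *Gaussian entries* we mean the Gaussian ensemble with

$$
\langle X_{i,ab}X_{j,cd}\rangle=\frac{\delta_{ij}}n(\delta_{ad}\delta_{bc}+\epsilon_j\delta_{ac}\delta_{bd}).\tag{2}
$$

Real, complex and quaternion random matrices, Hermitian or not, are linear combinations of such $X_j$ with constant matrix coefficients. For example, a real matrix with independent entries is $(X_1+iX_2)/\sqrt2$ with $\epsilon_1=-\epsilon_2=1$.

By the usual moment computation, in which only the covariance survives, the $X_j$ converge in joint moments to free semicircular operators $s_j$ with trace $\tau$ [12]. For a square matrix $P$ of noncommutative polynomials, the *quenched free energy* is

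$$
\Phi_q(P)=\lim_{\eta\to0}\lim_{n\to\infty}\frac1{2n}\big\langle\log\det(P(X)^\dagger P(X)+\eta^2)\big\rangle=({\rm Tr}\otimes\tau)\log|P(s)|.\tag{3}
$$

This is the logarithm of the Fuglede–Kadison determinant. It is additive under products and over the diagonal blocks of a block triangular matrix [13].

### 2.2 Factors of the fermion determinant

Elementary row and column operations turn $(a+bc)\oplus1$ into $\left(\begin{smallmatrix}a&b\\-c&1\end{smallmatrix}\right)$. Repeating this step reduces any $P$ to a *pencil*

$$
L(X)=A_0\otimes1+\sum_jA_j\otimes X_j,\qquad A_0,\dots,A_r\in M_k(\mathbb C).\tag{4}
$$

The reduction preserves the determinant on all matrix arguments, the value of $\Phi_q$, and invertibility at $s$. Sums over $j$ run from $1$ to $r$. We put $\epsilon_0=1$ and define $L^\dagger$, $L^T$ and $\bar L$ by the coefficients $A_j^\dagger$, $\epsilon_jA_j^T$ and $\epsilon_j\bar A_j$.

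Two pencils are *equivalent*, $L\cong L'$, if $L'=gLh$ with constant invertible $g,h$. A *morphism* $L\to L'$ is a pair of constant matrices $(\alpha,\beta)$ with $\beta L=L'\alpha$. A *subpencil* is given by subspaces $\mathcal V,\mathcal V'$ of equal dimension such that all coefficients map $\mathcal V$ into $\mathcal V'$.

We call $L$ *full* if $\dim(A_0\mathcal V+\dots+A_r\mathcal V)\ge\dim\mathcal V$ for every $\mathcal V$. If $L$ is not full, $\det L(X)$ vanishes identically. A full pencil without nontrivial subpencils is *simple*. Full pencils form an abelian category of finite length [14], so Schur's lemma and the Jordan–Hölder theorem apply. Thus a full pencil is equivalent to a block triangular one with simple diagonal blocks, and these *factors* are unique up to order and equivalence.

A simple pencil $S$ is *condensed* if

$$
\Pi(S)=\limsup_{\eta\to0}\,({\rm Tr}\otimes\tau)\frac{\eta}{S(s)^\dagger S(s)+\eta^2}>0.\tag{5}
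$$

This quantity measures the density of singular values at zero. In QCD it is the pion condensate. Its positivity is unaffected by equivalence, adjoints and transposition.

Simple pencils fall into four types. We say that $S$ has *Hermitian type* if $S\cong S^\dagger$, and *complex type* if it is equivalent to neither $S^\dagger$ nor $\bar S$. In the remaining case there is an isomorphism $(\alpha,\beta):S\to\bar S$. By Schur's lemma $\bar\alpha\alpha=\bar\beta\beta$ is a real scalar, which can be normalized to $\pm1$. In suitable bases we then have

$$
\bar S=gSg^{-1},\qquad g=1\quad\text{or}\quad g=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.\tag{6}
$$

These are the *real type* and the *quaternion type*.

Let $\nu(S)$ be the number of factors of $L$ equivalent to $S$ or to $S^T$. We count them together because $S$ and $S^T$ have the same determinant.

**Definition.** A full pencil $L$ is *paired* if

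1. $\nu(S)=\nu(S^\dagger)$ for every condensed $S$ of complex type;
2. $\nu(S)$ is even for every condensed $S$ of real type.

### 2.3 Results

The off-diagonal blocks of a triangular pencil affect neither its determinant nor $\Phi_q$. Before introducing sources we delete them, so that $L$ is the direct sum of its factors. We then set

$$
M=\begin{pmatrix}0&L\\-L^T&0\end{pmatrix},\qquad Z_n(J)=\big\langle{\rm Pf}\,(M(X)+J\otimes1)\big\rangle.\tag{7}
$$

The source $J$ is a constant antisymmetric $2k\times2k$ matrix, containing mass terms and diquark terms. The unquenched partition function is $\langle\det L(X)\rangle=\pm Z_n(0)$.

**Theorem 1.** *Let $L$ be a full pencil, and let the entries be as in section 2.1.*

*(a) If $L$ is not paired, there are $c,\delta>0$ such that, for all large $n$ and all $\|J\|\le\delta$,*
$$
|Z_n(J)|\le e^{n(\Phi_q(L)-c)}.
$$

*(b) If $L$ is paired, there are sources $J_n=O(n^{-1/4})$ such that*
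$$
\frac1n\log|Z_n(J_n)|=\Phi_q(L)+O(n^{-1/4}).
$$

*(c) If $L(s)$ is invertible and the entries are Gaussian, then $|Z_n(0)|e^{-n\Phi_q(L)}$ has a finite nonzero limit.*

The severity of the sign problem is measured by the *average phase* $\langle\det L\rangle/\langle|\det L|\rangle$. Its denominator is controlled by the following proposition, which relies on [11].

**Proposition 1.** *For a full pencil and Gaussian entries, $\limsup n^{-1}\log\langle|\det L|\rangle\le\Phi_q(L)$. If $A_0$ is invertible, the limit exists and equals $\Phi_q(L)$. In that case the average phase of an unpaired pencil is exponentially small.*

The dependence on the mass can be stated without reference to factors or sources.

**Theorem 2.** *Let $D$ be a square matrix of polynomials in the $X_j$. Put $Z(m)=\langle\det^{N_f}(m-D)\rangle$ and $\Phi_q(m)=\Phi_q(m-D)$. There is a set $\mathcal N\subset\mathbb C$ of area zero such that the following hold for every integer $N_f\ge1$.*

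*(a) If $m\in{\rm spec}\,D(s)\setminus\mathcal N$, then*
$$
\limsup_{n\to\infty}\frac1{nN_f}\log|Z(m)|<\Phi_q(m).
$$
*For Gaussian entries, the average phase at $m$ is exponentially small.*

*(b) If $m\notin{\rm spec}\,D(s)$ and the entries are Gaussian, then $(nN_f)^{-1}\log|Z(m)|\to\Phi_q(m)$, and the average phase has modulus $e^{o(n)}$.*

The set $\mathcal N$ may contain the real axis, as it must in part when $D$ contains conjugate quarks. Theorem 1 applies at each individual mass for which the pencil is full.

## 3. Simple models

### 3.1 Eigenvalues in the unit disk

Let $L=z-W$ with $W$ complex Gaussian and $|z|<1$. This pencil is simple, condensed and of complex type, with $\Phi_q=(|z|^2-1)/2$. Its partition function is

$$
\langle\det(z-W)\rangle=z^n=\frac{n!}{n^n}\oint_{|q|=1}\frac{dq}{2\pi iq}\,q^{-n}e^{nzq}.\tag{8}
$$

On the unit circle the exponential rate of the integrand, including the prefactor, is

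$$
{\rm Re}\,zq-1=\Phi_q-\tfrac12|q-\bar z|^2.
$$

The quenched resolvent $\bar z$ lies strictly inside the contour, so the integral is exponentially suppressed. With a conjugate flavor the contour becomes $U(2)$. Then $\bar z$ can be completed to a unitary matrix, with the pion condensate supplying the missing entries. We will show that every simple pencil has coordinates in which the same picture holds.

For real $W$ and real $z\in(-1,1)$ the pencil has real type. One flavor still gives $z^n$, while two flavors give a nonnegative weight. This illustrates the parity condition.

### 3.2 The need for a source

The pencil $L=X_1$ has Hermitian type and is therefore paired. If $\epsilon_1=-1$, its determinant vanishes for every odd $n$. Thus the source in Theorem 1(b) cannot be omitted in general.

## 4. The quenched saddle point

For a tuple $B=(B_1,\dots,B_r)$ of square matrices, consider the map $Y\mapsto\sum_jB_jYB_j^\dagger$. Let $\rho(B)$ be its spectral radius, and let $N(B)\ge\rho(B)$ be its operator norm for the Hilbert–Schmidt norm $\|\cdot\|_2$. Haagerup's Cauchy–Schwarz inequality [15] states that

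$$
\Big\|\sum_jB_j\otimes\bar E_j\Big\|^2\le N(B)N(E).
$$

It implies $N(B\oplus E)=\max(N(B),N(E))$. Also, $N$ is unchanged by adjoints, transposition and multiplication by unitaries, and it does not increase under compression to a subspace.

For a pencil, put $N(L)=N(A_1,\dots,A_r)$ and $F_L[Y]=\sum_jA_jYA_j$. The same inequality gives $\|F_L[Y]\|_2\le N(L)\|Y\|_2$. A *saddle point* of $L$ is an invertible $Q$ with

$$
A_0=Q^{-1}+F_L[Q].\tag{9}
$$

We call $L$ *balanced* if $N(L)\le1$ and there is a matrix $K$ with $\|K\|\le1$ such that

$$
A_0=K^\dagger+F_L[K],\tag{10}
$$

$$
\Phi_q(L)=\tfrac12{\rm Re\,Tr}\,KF_L[K]-\tfrac12(k-\|K\|_2^2).\tag{11}
$$

This property is preserved by direct sums, transposition and multiplication by unitaries.

**Lemma 1.** *Every simple pencil is equivalent to a balanced pencil $S$ with the following properties. Put*

$$
H=\begin{pmatrix}0&S\\S^\dagger&0\end{pmatrix},\qquad U=\begin{pmatrix}i\sqrt{1-K^\dagger K}&K^\dagger\\K&i\sqrt{1-KK^\dagger}\end{pmatrix}.\tag{12}
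$$

*(i) The unitary $U$ is a saddle point of $H$, and $\Phi_q(H)=\frac12{\rm Re\,Tr}\,UF_H[U]$.*

*(ii) $S$ is condensed if and only if $K$ is not unitary.*

*(iii) If $S(s)$ is invertible, then $N(S)<1$.*

*(iv) For real or quaternion type, $H^T=\hat gH\hat g^{-1}$ and $U^T=\hat gU\hat g^{-1}$, where $\hat g=g\oplus g$.*

The polar decomposition and norm bound used below are due to Ajanki, Erdős and Krüger [16]. The compactness step is a stability argument of the kind familiar from geometric invariant theory [14].

*Proof.* Start with any simple $S$, chosen in the form (6) when applicable. Form $H$ as in (12), and let $G=({\rm id}\otimes\tau)(H(s)-i\eta)^{-1}$. By [17], this is the unique solution with positive imaginary part of

$$
H_0-i\eta=G^{-1}+F_H[G].\tag{13}
$$

Its Hermitian part is block off-diagonal. Its imaginary part is block diagonal, and the two blocks have equal traces.

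Let $\phi(\eta)=({\rm Tr}\otimes\tau)\log|H(s)-i\eta|$. We use the known identity (see [10, Lemma 5.8])

$$
\phi(\eta)={\rm Re\,Tr}\big[(H_0-i\eta)G-\tfrac12GF_H[G]-1\big]-\log|\det G|.\tag{14}
$$

To check it, note that the right side is stationary in $G$ by (13). Both sides therefore have derivative ${\rm Tr\,Im}\,G$, and both are $2k\log\eta+o(1)$ as $\eta\to\infty$.

Define

$$
\Theta=({\rm Im}\,G)^{-1/2}({\rm Re}\,G)({\rm Im}\,G)^{-1/2},\qquad R=(1+\Theta^2)^{1/4}({\rm Im}\,G)^{1/2},\qquad U=\frac{\Theta+i}{\sqrt{1+\Theta^2}}.
$$

Then $G=R^\dagger UR$ and $R=R_1\oplus R_2$. The matrix $U$ is unitary of the form (12), with $V={\rm Im}\,U>0$. For $H'=RHR^\dagger$, equations (13) and (14) become

$$
H_0'-i\eta RR^\dagger=U^\dagger+F_{H'}[U],\qquad \phi(\eta)=\tfrac12{\rm Re\,Tr}\,UF_{H'}[U]-2\log|\det R|.\tag{15}
$$

The imaginary part of the first equation is $F_{H'}[V]=V-\eta RR^\dagger\le V$. Since $F_{H'}$ is a positive map and $V>0$, its spectral radius is at most one. It is also self-adjoint, so $N(H')\le1$. Hence $H_1',\dots,H_r'$ are bounded uniformly in $\eta$, and so is $H_0'={\rm Re}\,U+F_{H'}[{\rm Re}\,U]$. For $\eta\le1$ we have $\phi(\eta)\le\phi(1)$, so (15) gives $|\det R|\ge c>0$.

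We claim that $R$ and $R^{-1}$ are bounded for $0<\eta\le1$. Let $a_1\ge\dots\ge a_k$ and $b_1\ge\dots\ge b_k$ be the singular values of $R_1$ and $R_2$. The pencil $R_1SR_2^\dagger$ is bounded. Thus, in the singular bases, the upper left $i\times l$ block of every coefficient of $S$ is $O(1/(a_ib_l))$.

If $i,l\ge1$ and $i+l\ge k$, simplicity prevents these blocks from vanishing simultaneously in any pair of bases. Compactness of the unitary group therefore gives

$$
a_ib_l\le C\qquad\text{for }i+l\ge k.
$$

Since $\prod_ia_ib_{k+1-i}=|\det R|\ge c$, each $a_ib_{k+1-i}$ is bounded above and below. Together with $a_ib_{k-i}\le C$, this shows that all $b_i$ are comparable. Then all $a_i$ are comparable to $1/b_1$. Finally, the two blocks of $V$ have equal positive traces, as do the two blocks of $R^\dagger VR$. So $a_1$ is comparable to $b_1$, and the claim follows. In particular, $G$ is bounded.

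Choose $\eta\to0$ along a sequence on which $R$ and $U$ converge and the upper limit in (5) is attained. Replace $S$ by the limit of $R_1SR_2^\dagger$. Then (15) gives (i), and its off-diagonal block gives (10). Its imaginary part gives $F_H[V]=V$, whence

$$
{\rm Re\,Tr}\,UF_H[U]=2\,{\rm Re\,Tr}\,KF_S[K]-{\rm Tr}\,V^2.
$$

Since $\Phi_q(H)=2\Phi_q(S)$, this proves (11). The condensate of the original pencil is $\frac12{\rm Tr}\,R^\dagger VR$, which proves (ii).

If $S(s)$ is invertible, then ${\rm Im}\,G\le C\eta$. Before the limit we therefore have $V\le C'\eta RR^\dagger$ and $F_{H'}[V]\le(1-1/C')V$. This proves (iii).

Under (6), uniqueness in (13) gives $G^T=\hat gG\hat g^{-1}$. Hence $\bar\Theta=\hat g\Theta\hat g^{-1}$ and $\bar R=\hat gR\hat g^{-1}$, which proves (iv). ∎

## 5. Saddle points and conjugate quarks

To a tuple $B$ we associate the pencil

$$
L_B(X)=\Big(1+\sum_jB_j^2\Big)\otimes1+\sum_jB_j\otimes X_j.\tag{16}
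$$

Equation (9) says precisely that $QL=L_B$ with $B_j=QA_j$. We have $L_B^\dagger=L_{B^\dagger}$ and $L_B^T=L_{B^T}$, where $B^T=(\epsilon_jB_j^T)$.

A tuple is *irreducible* if it has no nontrivial invariant subspace. We write $B\sim E$ for simultaneous similarity. An invariant subspace of $B$ gives a subpencil of $L_B$. The converse fails, and this is how a quark can be tied to its conjugate.

**Lemma 2.** *Let $B$ and $E$ be irreducible, with $\rho(B),\rho(E)\le1$.*

*(i) If $\sum_jB_jYE_j^\dagger=Y\ne0$, then $B\sim E$ and $\rho(B)=1$, and $Y$ is unique up to a scalar.*

*(ii) If there is a nonzero morphism $L_B\to L_E$, then $E\sim B$ or $E\sim B^\dagger$. The space of morphisms has dimension at most two.*

Part (i) is familiar from the theory of matrix product states [18]. Related uses of irreducibility in the Dyson equation appear in [10,19].

*Proof.* A positive map has a positive semidefinite eigenvector whose eigenvalue is the spectral radius. For $Y\mapsto\sum_jB_jYB_j^\dagger$, the range of this eigenvector is invariant under $B$, so it is positive definite. Applying this to $B$ and to $E^\dagger$, we may assume after similarities that $\sum_jB_jB_j^\dagger=\rho(B)1$ and $\sum_jE_j^\dagger E_j=\rho(E)1$. Then

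$$
\sum_j\|B_j^\dagger Y-YE_j^\dagger\|_2^2=(\rho(B)+\rho(E)-2)\|Y\|_2^2\le0.
$$

Schur's lemma gives (i).

A morphism satisfies $\beta B_j=E_j\alpha$ and $\beta+\sum_j\beta B_j^2=\alpha+\sum_jE_j^2\alpha$. Substituting the first relation in the second gives

$$
\beta-\alpha=\sum_jE_j(\beta-\alpha)B_j.
$$

If $\alpha=\beta$, the morphism intertwines $B$ and $E$, and such morphisms form a space of dimension at most one. If $\alpha\ne\beta$, part (i) gives $E\sim B^\dagger$ and determines $\beta-\alpha$ up to a scalar. ∎

Call a tuple *regular* if $N(B)\le1$ and $\Phi_q(L_B)=\frac12{\rm Re}\sum_j{\rm Tr}\,B_j^2$. Direct sums and transposes of regular tuples are regular. An *invariant form* for $B$ is a matrix $\Omega$ with $B^T\Omega=\Omega B$. For irreducible $B$ it is unique up to a scalar.

**Lemma 3.** *Let $S,H,U$ be as in Lemma 1, and put $B_j=UH_j$.*

*(i) $B$ is regular, $L_B\cong S\oplus S^\dagger$, and $B\sim B^\dagger$.*

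*(ii) Suppose $S$ is condensed and not of Hermitian type. Then $B$ is irreducible. If $E$ is irreducible, $\rho(E)\le1$, and $L_E$ has a subpencil equivalent to $S$, then $E\sim B$.*

*(iii) If $S$ is not condensed, or has Hermitian type, then $S\cong L_E$ for a regular irreducible $E$.*

*(iv) For real or quaternion type, $B$ has a unitary invariant form. It is symmetric for real type and antisymmetric for quaternion type.*

*Proof.* (i) The first two statements follow from Lemma 1(i), since $L_B=UH$. For $\gamma=1\oplus(-1)$ we have $\gamma U\gamma=-U^\dagger$ and $\gamma H\gamma=-H$. Thus $\gamma B_j\gamma=U^\dagger H_j=U^\dagger B_j^\dagger U$.

(ii) A nontrivial invariant subspace $\mathcal V$ of $B$ gives the subpencil $(\mathcal V,U^\dagger\mathcal V)$ of $H$. Since $S\not\cong S^\dagger$, the only nontrivial subpencils of $H$ are its two blocks. So $U^\dagger$ maps one coordinate copy of $\mathbb C^k$ onto the other. Then $K$ is unitary, contrary to Lemma 1(ii). For the second statement, apply Lemma 2(ii) to the morphism $L_B\to S\to L_E$, and use $B\sim B^\dagger$.

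(iii) If $S$ is not condensed, $K$ is unitary and we take $E_j=KA_j$. If $S\cong S^\dagger$, then $L_B\cong S\oplus S$ has a four-dimensional space of endomorphisms. By Lemma 2(ii), $B$ is reducible. In an orthonormal basis it is triangular, with diagonal blocks $E,E'$ satisfying $L_E\cong L_{E'}\cong S$ and $N(E),N(E')\le1$. In both cases the tuples are irreducible because $S$ is simple.

In the second case Lemma 2(ii) gives $E'\sim E$ or $E'\sim E^\dagger$. The two blocks therefore contribute equally to $\Phi_q(L_B)$, and equally to ${\rm Re}\sum_j{\rm Tr}\,B_j^2$. Hence $E$ is regular.

(iv) By Lemma 1(iv), $\epsilon_jB_j^T=\hat gH_jU\hat g^{-1}$. Thus $\Omega=\hat gU^{-1}$ is an invariant form. Moreover $\Omega^T=\Omega\hat g^{-1}\hat g^T=\pm\Omega$, according as $g^T=\pm g$. ∎

## 6. The unquenched partition function

### 6.1 Integral representation

Let $M$ be any pencil of size $2k$ with $M^T=-M$. Let $\mathcal A$ be the manifold of antisymmetric unitary $2k\times2k$ matrices, with its invariant probability measure. Define

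$$
P(Q)=\tfrac12{\rm Tr}\big(M_0Q-\tfrac12QF_M[Q]\big),\qquad I_M(Q)={\rm Re}\,P(Q)-k.
$$

**Lemma 4.** *Uniformly for $M$ in bounded sets,*

$$
|\langle{\rm Pf}\,M(X)\rangle|\le\exp\Big(n\max_{\mathcal A}I_M+C\sqrt n\Big).\tag{17}
$$

*Proof.* Write the Pfaffian, up to sign, as $\int d\psi\,\exp(\frac12\psi^TM(X)\psi)$. The Grassmann variables are $\psi_{a\alpha}$ with $a\le n$ and $\alpha\le2k$, and we call $a$ a site. Put $\Sigma_{\beta\alpha}=n^{-1}\sum_a\psi_{a\alpha}\psi_{a\beta}$.

The bilinears $y_{ab}=\psi_a^TM_j\psi_b$ satisfy $y_{ba}=\epsilon_jy_{ab}$ and $\sum_{a,b}y_{ab}y_{ba}=-n^2{\rm Tr}(M_j\Sigma)^2$. By (2), the Gaussian average of the Pfaffian is therefore $\int d\psi\,e^{nP(\Sigma)}$.

If $\Sigma^{(p)}$ is the contribution of $p$ sites, the bosonization formula [20] reads

$$
\int d\psi\,f(\Sigma^{(p)})=c_{n,p}\int_{\mathcal A}dQ\,\frac{f(Q)}{{\rm Pf}(Q^T)^p},\qquad c_{n,p}=n^{-kp}\prod_{i=0}^{k-1}\frac{(p+2i)!}{(2i)!}.\tag{18}
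$$

Here is a short verification. Both sides see only the part of $f$ of degree $kp$, so it suffices to take $f(Q)=\exp(\frac n2{\rm Tr}\,AQ)$ with $A$ antisymmetric. The left side is ${\rm Pf}(A)^p$. The right side is a polynomial in $A$ that is multiplied by $(\det u)^p$ under $A\mapsto uAu^T$, so it is a multiple of ${\rm Pf}(A)^p$. The constant follows by induction on $p$ from the Cayley identity [21]

$$
{\rm Pf}(\partial_A)\,{\rm Pf}(A)^p=p(p+2)\cdots(p+2k-2)\,{\rm Pf}(A)^{p-1}.
$$

For Gaussian entries we obtain the exact formula

$$
\langle{\rm Pf}\,M(X)\rangle=\pm c_{n,n}\int_{\mathcal A}dQ\,\frac{e^{nP(Q)}}{{\rm Pf}(Q^T)^n}.\tag{19}
$$

For general entries, average each independent vector $\xi_{ab}$ by its cumulant series, which terminates by nilpotency. The result is $\int d\psi\,e^{nP(\Sigma)+w}$, where $w=\sum_{a\le b}w_{ab}$ and $w_{ab}$ is an even polynomial in the variables at sites $a,b$. Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients. This norm is submultiplicative. Since the off-diagonal covariances agree with (2), $\|w_{ab}\|_1\le Cn^{-3/2}$ for $a<b$. Also $\|w_{aa}\|_1\le C/n$. Thus $\|w\|_1\le C\sqrt n$.

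Consider an even monomial $\chi$ involving $q$ sites, and let $\Sigma'$ be the contribution of these sites to $\Sigma$. Apply (18) to the other $p=n-q$ sites. Stirling's formula gives $c_{n,p}\le Cn^Ce^{-kp}$, and on $\mathcal A$ we have $\|nP(Q+\Sigma')-nP(Q)\|_1\le Cq$. Hence

$$
\Big|\int d\psi\,\chi\,e^{nP(\Sigma)}\Big|\le Cn^Ce^{Cq}\exp\Big(n\max_{\mathcal A}I_M\Big).
$$

A monomial in $w^\ell$ involves at most $2\ell$ sites. Summing the series for $e^w$ costs a factor $\exp(e^{2C}\|w\|_1)$, which proves (17). ∎

### 6.2 The bound on the contour

Suppose $N(M)\le1$ and $M_0=K^\dagger+F_M[K]$. For unitary $Q$ put $\Delta=Q-K$. We have

$$
2\,{\rm Re\,Tr}\,K^\dagger Q=2k+\|K\|_2^2-\|\Delta\|_2^2,
$$

and the form ${\rm Tr}\,YF_M[Y']$ is symmetric. Completing the square gives

$$
4I_M(Q)={\rm Re\,Tr}\,KF_M[K]-(2k-\|K\|_2^2)-\big(\|\Delta\|_2^2+{\rm Re\,Tr}\,\Delta F_M[\Delta]\big).\tag{20}
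$$

Since $F_M$ is a contraction,

$$
\|\Delta\|_2^2+{\rm Re\,Tr}\,\Delta F_M[\Delta]\ \ge\ \tfrac12\|\Delta^\dagger+F_M[\Delta]\|_2^2=\tfrac12\|Q^{-1}+F_M[Q]-M_0\|_2^2.\tag{21}
$$

Now let $M$ be the pencil (7), so that $\Phi_q(M)=2\Phi_q(L)$. A congruence $M\mapsto hMh^T$, $J\mapsto hJh^T$ shifts both $n^{-1}\log|Z_n|$ and $\frac12\Phi_q(M)$ by $\log|\det h|$. In proving Theorem 1 we may therefore put every factor in the form of Lemma 1. Then $M$ is a unitary multiple of $L^T\oplus L$ and is balanced. Equations (11), (20) and (21) give the basic inequality

$$
I_M(Q)\le\Phi_q(L)-\tfrac18\|Q^{-1}+F_M[Q]-M_0\|_2^2,\qquad Q\in\mathcal A.\tag{22}
$$

A source changes $I_M$ by $O(\|J\|)$. Lemma 4 thus yields

$$
\frac1n\log|Z_n(J)|\le\Phi_q(L)-\frac18\min_{Q\in\mathcal A}\|Q^{-1}+F_M[Q]-M_0\|_2^2+O(\|J\|+n^{-1/2}).\tag{23}
$$

### 6.3 Unpaired quarks: proof of Theorem 1(a)

By (23) and compactness, it suffices to show that $L$ is paired whenever $M$ has a saddle point $Q\in\mathcal A$.

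Put $E_j=QM_j$. Then $M\cong L_E$ and $N(E)\le1$. Let $E^{(i)}$ be the irreducible composition factors of $E$, so that $\rho(E^{(i)})\le1$. The pencils $L_{E^{(i)}}$ are the diagonal blocks of a triangular form of $M$. Since $M$ is equivalent to a direct sum of simple pencils, so is each of them.

Let $S$ be condensed and not of Hermitian type, and let $B$ be its tuple from Lemma 3. If $S$ occurs in $L_{E^{(i)}}$, Lemma 3(ii) gives $E^{(i)}\sim B$ and $L_{E^{(i)}}\cong S\oplus S^\dagger$. The same reasoning applies to $S^\dagger$. Hence the multiplicities of $S$ and $S^\dagger$ in $M$ both equal the multiplicity of $B$ in $E$.

The multiplicity of $S$ in $M$ is $2\nu(S)$ if $S\cong S^T$, and $\nu(S)$ otherwise. The same alternative applies to $S^\dagger$. This proves the first pairing condition.

Now let $S$ have real type. Then $S\not\cong S^T$, so $\nu(S)$ is the multiplicity of $B$ in $E$. The tuple $B$ has a symmetric invariant form, whereas $E$ has the nondegenerate antisymmetric invariant form $Q^{-1}$. We show by induction on the dimension that this forces even multiplicity. Take an irreducible invariant subspace $\mathcal V$ of $E$. The form on $\mathcal V$ is either nondegenerate or zero.

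- If it is nondegenerate, the tuple on $\mathcal V$ is not similar to $B$, by uniqueness of invariant forms. We pass to $\mathcal V^\perp$.
- If it is zero, we pass to $\mathcal V^\perp/\mathcal V$. This removes an irreducible tuple and its transpose. Since $B\sim B^T$, either both or neither is similar to $B$.

In each case the remaining tuple has a nondegenerate antisymmetric invariant form. So $\nu(S)$ is even. ∎

### 6.4 Paired quarks: proof of Theorem 1(b) and (c)

Suppose $L$ is paired. Then $M\cong L\oplus L^T$ is a direct sum of pieces of three kinds:

- $S\oplus S^T$, with $S$ not condensed or of Hermitian type;
- $(S\oplus S^\dagger)\oplus(S\oplus S^\dagger)^T$, coming from two matched factors of complex or real type;
- $S\oplus S^T\cong S\oplus S^\dagger$, with $S$ of quaternion type.

By Lemma 3, a piece of the first two kinds is equivalent to $L_{E\oplus E^T}$ with $E$ regular. The tuple $E\oplus E^T$ has the invariant form $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The third kind is covered by Lemma 3(i) and (iv). Thus $M\cong L_B$ for a regular $B$ with an invariant form $\Omega\in\mathcal A$.

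The pencil $\Omega L_B$ is antisymmetric, and it is congruent to $M$ by the following classical argument. Write $\Omega L_B=gMh$. Antisymmetry gives $\Lambda M=M\Lambda^T$ for $\Lambda=(h^T)^{-1}g$. Choose a square root of $\Lambda$ that is a polynomial in $\Lambda$. Then $\Omega L_B=(h^T\sqrt\Lambda)M(h^T\sqrt\Lambda)^T$.

We may therefore take $M=\Omega L_B$. With $b=\frac14\sum_j{\rm Tr}\,B_j^2$, regularity gives $\frac12\Phi_q(M)={\rm Re}\,b$. Consider the entire function

$$
f_n(t)=e^{-nbt^2}\big\langle{\rm Pf}\,(\Omega L_{tB}(X))\big\rangle,\qquad|f_n(0)|=1.
$$

For $|t|\le1$, the pencil $\Omega L_{tB}$ has $N\le1$ and satisfies (10) with $K=\Omega^{-1}$. By (20) and (21), its action on $\mathcal A$ is at most ${\rm Re}\,bt^2$. Lemma 4 gives $\log|f_n|\le C\sqrt n$ on the closed unit disk.

By subharmonicity, the mean of $\log|f_n|$ over the unit circle is nonnegative. Hence there is $t_n=e^{i\theta_n}$ with $|\theta_n|\le n^{-1/4}$ and $\log|f_n(t_n)|\ge-C'n^{3/4}$. Now

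$$
t_n^{-1}\Omega L_{t_nB}=M+J_n,\qquad J_n=(t_n^{-1}-1)\Omega+(t_n-1)\Omega\sum_jB_j^2.
$$

The matrix $J_n$ is antisymmetric and $O(n^{-1/4})$. Since $|t_n|=1$, we obtain $\log|Z_n(J_n)|=n\,{\rm Re}\,b+O(n^{3/4})$. This proves (b).

For (c), return to the coordinates of section 6.2. Invertibility of $L(s)$ passes to its factors, because one-sided inverses are two-sided in an algebra with a faithful trace. By Lemma 1, $N(M)<1$ and the matrix $K$ of $L$ is unitary. Thus

$$
Q_0=\begin{pmatrix}0&-K^T\\K&0\end{pmatrix}\in\mathcal A
$$

is a saddle point of $M$, and so a stationary point of the complex exponent in (19). By (20),

$$
I_M(Q)\le\Phi_q(L)-\tfrac14(1-N(M))\|Q-Q_0\|_2^2,
$$

with equality at $Q_0$. Laplace's method applies and has a nonzero leading coefficient. Its factor $n^{-\dim\mathcal A/2}=n^{-k(2k-1)/2}$ cancels the power of $n$ in $c_{n,n}\sim Cn^{k(2k-1)/2}e^{-kn}$. This proves (c). ∎

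### 6.5 The phase-quenched average: proof of Proposition 1

As a function of standard Gaussian coordinates, $\frac12\log\det(L^\dagger L+\eta^2)$ has Lipschitz constant $C/\eta$. By Gaussian concentration, the average of its exponential is at most $e^{C'/\eta^2}$ times the exponential of its average. Together with (3), this proves the upper bound.

For the lower bound, it suffices to show that $n^{-1}\log|\det S(X)|\to\Phi_q(S)$ in probability for each factor $S$. We use two published estimates.

First, by [11, Theorem 1.2], a fixed $k\times k$ pencil with constant term $1$ in independent real Ginibre matrices and their transposes satisfies

$$
{\rm Prob}(s_{\min}\le t)\le Cn^Ct^{1/k}+Ce^{-cn}
$$

for large $n$. Every Gaussian pencil with invertible constant term is equivalent to one of this form. So $s_{\min}(S(X))\ge n^{-C'}$ with probability tending to one.

Second, consider a Hermitian Gaussian matrix with bounded variance whose entry covariance matrix has norm $O(1/n)$. By [22, Theorem 2.8], its mean resolvent at $i\eta$ differs from that of its free model by $O(n^{-1}\eta^{-5})$. For $H(X)$ the free model has the spectral distribution of $H(s)$, with $s_j$ rescaled by $(1+\epsilon_j/n)^{1/2}$. Therefore

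$$
\frac1n\big\langle{\rm Tr}(H(X)-i\eta)^{-1}\big\rangle={\rm Tr}\,G+O(n^{-1}\eta^{-5}),\qquad0<\eta\le1.
$$

The proof of Lemma 1 showed that $G$ is bounded. The mean fraction of singular values below $\eta$ is thus $O(\eta+n^{-1/5})$. On the event $s_{\min}\ge n^{-C'}$, their mean contribution to $n^{-1}\log|\det S|$ is $O(\eta|\log\eta|+n^{-1/5}\log n)$ for small $\eta$. The remaining singular values are handled by convergence of moments. Letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎

## 7. The complex mass plane

We now prove Theorem 2. Linearization gives a pencil $L_m$, with constant term affine in $m$, such that $\det L_m(Y)=\det(m-D(Y))$ for all matrix tuples $Y$. Part (b) follows from Theorem 1(c) and the upper bound in Proposition 1.

For (a), put the finitely many eigenvalues of $D(0)$ into $\mathcal N$. For all other $m$ the constant term of $L_m$ is invertible. Call a simple pencil *constant* if $A_1=\dots=A_r=0$. Such a pencil is not condensed.

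*Step 1. A nonconstant simple pencil $S$ is a factor of $L_m$ for only finitely many $m$.*

The ranges of $A_1,\dots,A_r$ span $\mathbb C^k$. Otherwise a nonzero row vector $u$ annihilates them, and $(\ker uA_0,\ker u)$ is a subpencil. This forces $k=1$ and makes $S$ constant.

We can therefore solve $A_0+\sum_jA_jY_j^T=0$ for $k\times k$ matrices $Y_j$. Then $S(Y)$ annihilates $\sum_ae_a\otimes e_a$. If $S$ is a factor of $L_m$, it follows that $m$ is an eigenvalue of the fixed matrix $D(Y)$.

*Step 2. Conjugate factors occur only on a null set.*

Consider the pairs $(m,w)\in\mathbb C^2$ for which $L_m$ shares a nonconstant factor with $(L_{\bar w})^\dagger\oplus\overline{L_{\bar w}}$. The second pencil is affine in $w$, so this set is constructible by Chevalley's theorem. By Step 1 it has finitely many points above each $m$. It therefore lies in the zero set of a nonzero polynomial $p$. Add the null set $\{m:p(m,\bar m)=0\}$ to $\mathcal N$.

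For the remaining $m$, every nonconstant factor $S$ has complex type and $\nu(S^\dagger)=0$. If one factor is condensed, then $L_m^{\oplus N_f}$ is unpaired for every $N_f$, and Theorem 1(a) and Proposition 1 give the conclusion.

*Step 3. Almost every remaining point of the spectrum has a condensed factor.*

This step is close in spirit to the result of [10] that harmonicity of the logarithmic potential forces invertibility.

Suppose $m$ is in the spectrum and no factor is condensed. By Lemma 3(iii), the direct sum of the factors is equivalent to $L_B$, where $B$ is a direct sum of irreducible tuples and $\rho(B)\le1$. Realize $s_j=\ell_j+\ell_j^\dagger$ on Fock space, with $\ell_i^\dagger\ell_j=\delta_{ij}$. Then

$$
L_B(s)=\Big(1+\sum_jB_j\otimes\ell_j^\dagger\Big)\Big(1+\sum_jB_j\otimes\ell_j\Big).
$$

Both sums have spectral radius $\rho(B)^{1/2}$. Since $L_m(s)$ is not invertible, we must have $\rho(B)=1$.

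Up to invertible factors, the linearization of (9) at this saddle point is $Y\mapsto Y-\sum_jB_jYB_j$. It is invertible by Lemma 2(i) and Step 2. Rescaling the bases makes the off-diagonal blocks of a triangular form of $L_m$ arbitrarily small. Apply the implicit function theorem within block triangular matrices. It gives a nondegenerate saddle point of $L_m$ itself with the same diagonal blocks, and hence with $\rho=1$.

The nondegenerate saddle points of the family $L_m$ are covered by countably many holomorphic branches over disks. Let $B(m)$ be the tuple of one branch. It remains to show that $\mathcal Z=\{m:\rho(B(m))=1\}$ has area zero. The function

$$
h(m,m')=\det\Big(1-\sum_jB_j(m)\otimes\overline{B_j(m')}\Big)
$$

is holomorphic in $m$ and antiholomorphic in $m'$, and it vanishes for $m=m'\in\mathcal Z$. If $\mathcal Z$ had positive area, $h$ would vanish on the diagonal and hence identically.

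By Lemma 2(i), $B(m)$ and $B(m')$ would then share a nonzero irreducible composition factor $E$ for all $m,m'\in\mathcal Z$. The $E_j$ have no common kernel, so a simple subpencil of $L_E$ is nonconstant. Thus $L_m$ and $L_{m'}$ would share a nonconstant factor. Fixing $m$ and varying $m'$ contradicts Step 1. Adding the sets $\mathcal Z$ to $\mathcal N$ completes the proof. ∎

## 8. The chiral random matrix model

We apply Theorem 1 to real masses in the model (1). Give each flavor its own mass $m>0$ and chemical potential $\mu\in(-1,1)$, so that its pencil is

$$
S_{m,\mu}=\begin{pmatrix}m&iW+\mu\\iW^\dagger+\mu&m\end{pmatrix}.
$$

The entries of $\sqrt nW$ are independent and centered, with unit variance and bounded moments. For three colors they are complex with $\langle W_{ab}^2\rangle=0$. For two colors, $iW$ is real [23].

The coefficients span $1$ and the two off-diagonal matrix units, so $S_{m,\mu}$ is simple. On commuting arguments its determinant is $m^2-(iw+\mu)(iw'+\mu)$, with independent linear forms $w,w'$. Different $(m,\mu)$ therefore give inequivalent pencils. Moreover $S_{m,\mu}^\dagger=\gamma_5S_{m,-\mu}\gamma_5$, so the type is Hermitian exactly when $\mu=0$.

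Let $\mu\ne0$. For two colors the type is real. For three colors, transposition replaces $w,w'$ by two further independent forms. Thus $S_{m,\mu}^T$ is equivalent to no $S_{m',\mu'}$, and the type is complex.

By Lemma 3(ii) and (iii), such a factor is not condensed exactly when it has a saddle point with $\rho\le1$. This saddle point is unique. Two distinct ones would give a morphism with $\alpha\ne\beta$ in the proof of Lemma 2, and hence Hermitian type.

Here $F[Q]=-{\rm diag}(Q_{22},Q_{11})$. Solving (9) gives

$$
Q^{-1}=\begin{pmatrix}v&\mu\\\mu&v\end{pmatrix},\qquad d=v^2-\mu^2,\qquad m=v\Big(1-\frac1d\Big),\qquad\rho=\frac{|v|^2+\mu^2}{|d|^2}.
$$

With $v=m+\sigma$ this is the cubic saddle point equation of [3]. By uniqueness, a root with $\rho\le1$ is real, and the condition becomes $d^2-d\ge2\mu^2$. Since $d\ge-\mu^2$ and $|\mu|<1$, this means $d\ge d_+=\frac12(1+\sqrt{1+8\mu^2})$. On this range $m$ increases with $d$. The factor is therefore condensed exactly when

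$$
m<m_c(\mu)=|\mu|\sqrt{1-d_+^{-2}}.
$$

This gives $m_c(0.2)=0.0732$ and $m_c(0.3)=0.1504$, the edges of the eigenvalue domain quoted in [3].

**Corollary.** *Let $n(m,\mu)$ be the number of flavors with parameters $(m,\mu)$, where $m>0$ and $|\mu|<1$. For three colors, the model is paired if and only if $n(m,\mu)=n(m,-\mu)$ whenever $m<m_c(\mu)$. For two colors, it is paired if and only if $n(m,\mu)+n(m,-\mu)$ is even whenever $m<m_c(\mu)$.*

For degenerate flavors with $0<m<m_c(\mu)$, the partition function is thus exponentially suppressed for every $N_f$ with three colors, and for every odd $N_f$ with two colors. This holds for all the entry distributions specified above.

## 9. Conclusions

We have classified the polynomial models in Wigner-type matrices whose average determinant attains the quenched free energy, allowing an infinitesimal source. The obstruction is an integer for each conjugate pair of condensed complex factors and a parity for each condensed real factor. Factors of Hermitian or quaternion type, and factors without a condensate, give no obstruction. When the obstruction is present, (23) bounds the rate of suppression from below by a finite-dimensional minimum that does not depend on the distribution of the entries.

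We have not computed the exact rate in general. Our results concern a fixed polynomial as $n\to\infty$, and do not cover the infinite-volume limit of a lattice gauge theory. Within this class of models they confirm the expectation of [3]: for a condensed quark of complex type, quenching cannot succeed unless its conjugate is present.
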